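\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newenvironment{proof}{{\noindent \it Proof.}}{\hfill $\square$ \vspace*{4mm}}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\HH}{\mathcal H}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title{Optimal order and saturation of approximated\\ iterated fractional Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iteration of Donatelli and Hanke regularizes an ill-posed equation $Kx=y$ by Tikhonov steps in which $K$ is replaced by a simpler operator $C$ with $\|(C-K)z\|\le\rho\|Kz\|$, $0<\rho<1/2$. It is known to converge, but no rate appears to be known. For compact $K$ and all admissible parameters, we prove that it is of optimal order under the source condition $x^\dagger\in R((K^*K)^{\nu/2})$ for $0<\nu\le 4\sqrt3-6\approx0.928$. On the other hand, for every such $\rho$ there are operators for which optimal order is lost at some $\nu<1$.

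We also study the weighted and fractional versions of the iteration, with smoothness measured in the scale generated by $C$. In the worst case, the weighted filter with exponent $r$ cannot go beyond $\nu=r$, and the fractional filter with exponent $\gamma$ cannot go beyond $\nu=2\gamma-1$, whatever the number of steps and the regularization parameters. Both limits are sharp when the constant in the discrepancy principle is large enough. The first is attained by geometric parameter sequences of ratio larger than $\rho/(1-\rho)$, and the second is approached as $\rho\to0$.
\end{abstract}

%-------------------------------------------------------------
\section{Introduction}
%-------------------------------------------------------------
Let $K:\X\to\Y$ be a compact linear operator with infinite dimensional range between Hilbert spaces. The task is to recover the minimal norm solution $x^\dagger$ of a solvable equation
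\begin{equation}\label{eq:Kxy}
Kx=y
\end{equation}
from data $y^\delta$ with $\|y^\delta-y\|\le\delta$, where $\delta>0$ is known. For solutions of smoothness $\nu$, the best possible worst-case error has order $\delta^{\nu/(\nu+1)}$, cf.\ \cite{EHN}.

Tikhonov regularization attains this order only for $\nu\le2$. The same limit holds for the fractional Tikhonov method of \cite{KR}, for every exponent $\gamma\ge1/2$, while the weighted method of \cite{HR} with exponent $r$ reaches $\nu=r+1$. Bianchi, Buccini, Donatelli and Serra-Capizzano \cite{BBDS} showed that iteration removes these limits: $n$ steps reach $\nu=2n$ and $\nu=n(r+1)$, respectively. Rates for related iterations can be found in \cite{HG,BD,Kin}.

All these methods evaluate functions of $K^*K$, which is expensive for a large unstructured operator. Donatelli and Hanke \cite{DH} proposed instead the iteration
\begin{equation}\label{eq:DH}
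x_{n+1}=x_n+C^*(CC^*+\alpha_nI)^{-1}(y^\delta-Kx_n),
\end{equation}
where $C$ is easy to diagonalize, for instance by the Fourier transform, and
\begin{equation}\label{eq:A}
\|(C-K)z\|\le\rho\,\|Kz\|\quad\mbox{for all }z\in\X,\qquad 0<\rho<\tfrac12 .
\end{equation}
A step requires one product with $K$ and none with $K^*$. With an adaptive choice of $\alpha_n$ and the discrepancy principle, they proved that the error decreases monotonically and that \eqref{eq:DH} is a regularization method. The scheme has been extended in several directions, see e.g.\ \cite{Buc,BB}, and a fractional version is suggested for future study at the end of \cite{BBDS}. To our knowledge, this literature contains no convergence rate, so it has remained unclear how much accuracy is lost by replacing $K$ with $C$. The closest rate result we know is Hanke's theorem on the Levenberg--Marquardt scheme \cite{Han}. It concerns the same kind of parameter rule, but it uses exact derivatives and a small source element.

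This paper answers the question for \eqref{eq:DH} and for its weighted and fractional versions. We assume \eqref{eq:A} throughout and measure smoothness by powers of $C^*C$. For $\nu\le1$ this gives the usual source conditions for $K$.
\begin{itemize}
\item[(i)] The method of \cite{DH}, unchanged and with any admissible parameters, is of optimal order for $\nu<\nu_0$. The number $\nu_0$ is explicit and exceeds $4\sqrt3-6$. It tends to $1$ as $\rho\to0$ with the reduction factor $q$ of the rule fixed. A corresponding result holds for the weighted version (Theorem~\ref{thm:main}).
\item[(ii)] The adaptive rule does not reach $\nu=1$. For all admissible parameters there are operators for which optimal order fails on an interval $\nu_1<\nu\le1$. In particular, the classical uniform bound $O(\sqrt\delta)$ for $x^\dagger=K^*w$, $\|w\|\le1$, fails (Theorem~\ref{thm:fail}).
\item[(iii)] Iteration no longer removes saturation. Whatever the parameters and the stopping index, the weighted and fractional versions cannot be guaranteed to be of optimal order beyond $\nu=r$ and $\nu=2\gamma-1$ (Proposition~\ref{prop:sat}).
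\item[(iv)] These two limits are sharp if the discrepancy constant is large enough. The weighted version with $\alpha_n=\alpha_0p^n$ and $\rho/(1-\rho)<p<1$ is of optimal order for all $\nu\le r$ (Theorem~\ref{thm:geo}). The adaptive fractional version is of optimal order for any given $\nu<2\gamma-1$ if $\rho$ is small enough (Theorem~\ref{thm:frac}).
\end{itemize}
For the fractional filter, the picture in \cite{BBDS} is therefore reversed. With the exact operator, iteration raises the saturation level and $\gamma$ does not. With an approximate operator, $\gamma$ raises it and iteration does not.

The proof of (i) rests on a stability estimate for implicit Euler steps of arbitrary length in inexact directions. It is a weighted energy estimate, in the spirit of weighted maximal regularity \cite{AA}, and its range comes from a sharp inequality of Caffarelli--Kohn--Nirenberg type \cite{CC}. The example in (ii) combines a lacunary spectrum with the discrete Hilbert transform, as McIntosh did for Kato's square root problem \cite{McI}. The range $\nu\le r$ is the analogue of Natterer's range for Tikhonov regularization in Hilbert scales \cite{Nat}. We do not determine the exact threshold of the adaptive rule between $\nu_0$ and $\nu_1$. We also do not weaken \eqref{eq:A}, which is restrictive in image deblurring \cite{DH,BB}.

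Section~\ref{sec:prel} fixes the notation and Section~\ref{sec:def} defines the methods. Lower bounds are collected in Section~\ref{sec:sat}. The weighted iteration is analyzed in Section~\ref{sec:geo} for geometric parameters and in Section~\ref{sec:ada} for the adaptive rule. Section~\ref{sec:frac} treats the fractional iteration and nonstationary exponents. Two lemmas are proved in the appendix.

%-------------------------------------------------------------
\section{Preliminaries}\label{sec:prel}
%-------------------------------------------------------------
All Hilbert spaces are regarded as real. Condition \eqref{eq:A} gives
\begin{equation}\label{eq:equiv}
(1-\rho)\|Kz\|\le\|Cz\|\le(1+\rho)\|Kz\| .
\end{equation}
Thus $C$ is compact and has the same null space as $K$. Since $x^\dagger$ and all iterates are orthogonal to this null space, we assume that it is trivial. The map $Cz\mapsto(K-C)z$ extends to an operator $E$ on $\Y$ with
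\begin{equation}\label{eq:E}
K=(I+E)C,\qquad \|E\|\le\frac{\rho}{1-\rho}<1 .
\end{equation}

Let $(\sigma_j;v_j,\psi_j)_{j\ge1}$ be the singular system of $C$, with $Cv_j=\sigma_j\psi_j$ and $\sigma_1\ge\sigma_2\ge\dots>0$. Put
\[
\|x\|_\nu^2=\sum_j\sigma_j^{-2\nu}\langle x,v_j\rangle^2\quad(\nu\ge-1),\qquad
\X_\nu=\{x\in\X:\|x\|_\nu<\infty\}\quad(\nu>0).
\]
Then $\|x\|_{-1}=\|Cx\|$, $\|x\|_0=\|x\|$, and H\"older's inequality gives
\begin{equation}\label{eq:interp}
\|x\|_s\le\|x\|_{-1}^{\frac{\mu-s}{\mu+1}}\,\|x\|_\mu^{\frac{s+1}{\mu+1}},\qquad -1<s\le\mu .
\end{equation}
For $0<\nu\le1$, \eqref{eq:equiv} and the Heinz inequality show that $\X_\nu=R((K^*K)^{\nu/2})$ with equivalent norms, cf.\ \cite[Chapter 8]{EHN}. For $\nu>1$ the two scales can differ. Proposition~\ref{prop:adj} explains why we use the scale of $C$.

\begin{definition}
A method with output $x^\delta$ is \emph{of optimal order in $\X_\nu$} if there is a constant $c$ such that
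\begin{equation}\label{eq:opt}
\|x^\dagger-x^\delta\|\le c\,\|x^\dagger\|_\nu^{\frac1{\nu+1}}\,\delta^{\frac\nu{\nu+1}}
\end{equation}
for all $x^\dagger\in\X_\nu$, $\delta>0$ and $\|y^\delta-Kx^\dagger\|\le\delta$.
\end{definition}

No method has a better order, because both $\pm\sigma_j^\nu v_j$ are compatible with $y^\delta=0$ when $\delta=\sigma_j^{\nu+1}/(1-\rho)$.

The letter $c$ stands for positive constants that may differ between occurrences. For a given $r>0$ we write $\Lambda=(CC^*)^{(r+1)/2}$. Negative powers of $\Lambda$ are taken on $\overline{R(C)}$, so that
\begin{equation}\label{eq:norms}
\|x\|_\nu=\|\Lambda^{-\frac{\nu+1}{r+1}}Cx\| .
\end{equation}

%-------------------------------------------------------------
\section{Approximated variants of iterated Tikhonov regularization}\label{sec:def}
%-------------------------------------------------------------
\begin{definition}\label{def:method}
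Let $x_0=0$ and
\begin{equation}\label{eq:iter}
d_n=y^\delta-Kx_n,\qquad x_{n+1}=x_n+\sum_jF_n(\sigma_j)\sigma_j^{-1}\langle d_n,\psi_j\rangle v_j .
\end{equation}
The \emph{approximated iterated weighted Tikhonov} method (AIWT) and the \emph{approximated iterated fractional Tikhonov} method (AIFT) use, respectively,
\[
F_n(\sigma)=\frac{\sigma^{r_n+1}}{\sigma^{r_n+1}+\alpha_n},\qquad
F_n(\sigma)=\Big(\frac{\sigma^2}{\sigma^2+\alpha_n}\Big)^{\gamma_n},
\]
with $\alpha_n>0$, $r_n\ge0$ and $\gamma_n\ge1/2$. Given $\tau>1$, the output is $x^\delta=x_{n_*}$, where $n_*$ is the first index with $\|d_n\|\le\tau\delta$.
\end{definition}

For $C=K$ these are the nonstationary iterations of \cite{BBDS}. For $r_n=1$ or $\gamma_n=1$ they reduce to \eqref{eq:DH}. We also write $F_n$ for the operator $F_n((CC^*)^{1/2})$, which satisfies $0\le F_n\le I$, and we set
\[
s_n=d_n-C(x_{n+1}-x_n)=(I-F_n)d_n .
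\]

\begin{definition}[Adaptive rule, \cite{DH}]
The parameters $q,\tau$ are \emph{admissible} if $2\rho<q<1$ and $\tau\ge(1+2\rho)/(1-2\rho)$. For such parameters and $n<n_*$, the \emph{adaptive rule} determines $\alpha_n$ from
\begin{equation}\label{eq:rule}
\|s_n\|=q_n\|d_n\|,\qquad q_n=\max\Big\{q,\;2\rho+\frac{(1+\rho)\delta}{\|d_n\|}\Big\}.
\end{equation}
\end{definition}

The method of \cite{DH} takes $r_n=1$ and the smallest admissible $\tau$. Note that
\[
q_n\le\bar q:=\max\{q,\,2\rho+(1+\rho)/\tau\}<1 .
\]

\begin{lemma}\label{lem:basic}
Let $\tilde x\in\X$, $u_n=C(\tilde x-x_n)$ and $f_n=d_n-u_n$. Then
\begin{align}
u_{n+1}&=s_n-f_n=(I-F_n)u_n-F_nf_n,\label{eq:rec}\\
\|f_n\|&\le\rho\|d_n\|+(1+\rho)\delta+\|C(x^\dagger-\tilde x)\|,\label{eq:f}\\
\|d_{n+1}\|&\le\|s_n\|+\|E\|\,\|d_n\|.\label{eq:d}
\end{align}
For $n<n_*$, equation \eqref{eq:rule} has exactly one solution $\alpha_n>0$.
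\end{lemma}
\begin{proof}
The identity \eqref{eq:rec} is $u_{n+1}=u_n-F_nd_n$. For \eqref{eq:f}, write
\[
f_n=(K-C)(x^\dagger-x_n)+(y^\delta-y)+C(x^\dagger-\tilde x)
\]
and use $\|K(x^\dagger-x_n)\|\le\|d_n\|+\delta$. Inequality \eqref{eq:d} follows from $d_{n+1}=s_n-EF_nd_n$.

As $\alpha_n$ runs through $(0,\infty)$, $\|s_n\|$ increases continuously from ${\rm dist}(d_n,R(C))$ to $\|d_n\|$. By \eqref{eq:f} with $\tilde x=x^\dagger$, this distance is at most $(q_n-\rho)\|d_n\|$. Hence the increase is strict and the value $q_n\|d_n\|$ is attained.
\end{proof}

Unless stated otherwise, $u_n$ and $f_n$ refer to $\tilde x=x^\dagger$.

%-------------------------------------------------------------
\section{Saturation results}\label{sec:sat}
%-------------------------------------------------------------
In this section $C$ is any injective compact operator with infinite dimensional range, normalized by $\sigma_1=1$.

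\begin{proposition}[Saturation for AIWT and AIFT]\label{prop:sat}
Let $r\ge0$, $0<\rho<1/2$, and let $\omega(\delta)=o(\delta^{r/(r+1)})$ be a positive function. There are an operator $K$ satisfying \eqref{eq:A}, noise levels $\delta_l\to0$ and data $y^{\delta_l}$ for the solution $x^\dagger=v_1$ such that
\[
\|x^\dagger-x_n\|\ge l\,\omega(\delta_l)
\]
for every $n$, all parameters $\alpha_k>0$, and all exponents with $r_k\le r$ (AIWT) or $2\gamma_k-1\le r$ (AIFT).
\end{proposition}
\begin{proof}
Put $\phi_l=2^{-l}\rho$ for $l\ge1$. For indices $2\le j_1<j_2<\dots$, to be chosen below, let
\[
\phi=\sum_l\phi_l\psi_{j_l},\qquad Kz=Cz+\langle z,v_1\rangle\phi .
\]
Then \eqref{eq:A} holds, since $\|\phi\|\le\rho$ and $\langle Kz,\psi_1\rangle=\langle z,v_1\rangle$. Fix $l$, write $j=j_l$, and take $\delta=\delta_l=\phi_l\sigma_j^{r+1}$ and $y^\delta=y+\delta\psi_j$.

By \eqref{eq:rec}, the numbers $\pi_n=\langle u_n,\psi_1\rangle$ and $z_n=-\langle u_n,\psi_j\rangle$ satisfy $\pi_0=1$, $z_0=0$ and
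\[
\pi_{n+1}=(1-F_n(1))\pi_n,\qquad z_{n+1}=(1-F_n(\sigma_j))z_n+F_n(\sigma_j)(\phi_l\pi_n+\delta).
\]
Both filters satisfy $F_k(\sigma)\ge\sigma^{r+1}F_k(1)$ for $\sigma\le1$, and $\sum_{k<n}F_k(1)\pi_k=1-\pi_n$. With $Q=\prod_{k<n}(1-F_k(\sigma_j))$ we obtain
\[
z_n\ge(1-Q)\delta+Q\phi_l\sum_{k<n}F_k(\sigma_j)\pi_k\ge(1-\pi_n)\delta .
\]
Since $\delta/\sigma_j\le1$, it follows that
\[
\|x^\dagger-x_n\|\ge\max\{\pi_n,\,z_n/\sigma_j\}\ge\frac{\delta}{2\sigma_j}=\frac12\,\phi_l^{\frac1{r+1}}\delta^{\frac r{r+1}} .
\]
The right-hand side exceeds $l\,\omega(\delta_l)$ if $j_l$ is chosen large enough.
\end{proof}

The solution $v_1$ lies in every $\X_\nu$. Hence no parameter choice and no stopping rule guarantee optimal order for $\nu>r$.

If smoothness is measured by $K$, the rate $\sqrt\delta$ is a barrier for every deterministic method that uses few products with $K$ and none with $K^*$. The proof is a resisting oracle argument. See \cite{HHT} for transpose-free computation in general.

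\begin{proposition}\label{prop:adj}
Let $0<\rho<1/2$, $\sigma_{n+2}^2\le1/2$ and $\delta=3\rho\,\sigma_{n+2}\sigma_{2n+2}$. Consider a deterministic algorithm that knows $C,\rho,\delta,y^\delta$ and accesses $K$ only through $n$ products $z\mapsto Kz$. There are $K$ satisfying \eqref{eq:A}, a solution $x^\dagger$ and data $y^\delta$ for which its error is at least $\rho\,\sigma_{2n+2}$. Moreover, for every $\nu>0$ we have $x^\dagger=(K^*K)^{\nu/2}w_\nu$ with $\|w_\nu\|\le2$.
\end{proposition}
\begin{proof}
Run the algorithm with $K=C$ and $y^\delta=\psi_1$. Choose a unit vector $\varphi$ in $V={\rm span}\{v_{n+2},\dots,v_{2n+2}\}$ that is orthogonal to the $n$ query vectors. For $t=\pm\rho\sigma_{2n+2}$ put
\[
K_tz=Cz+t\langle z,\varphi\rangle\psi_1 .
\]
Both operators satisfy \eqref{eq:A}, because $\sigma_{2n+2}|\langle z,\varphi\rangle|\le\|K_tz\|$. Both lead to the same output.

The space ${\rm span}\{v_1\}\oplus V$ is invariant under $K_t^*K_t$, which acts on it as $\langle\cdot,w\rangle w+D$. Here $w=v_1+t\varphi$, $Dv_1=0$, and $D=C^*C$ on $V$, so $0\le D\le\frac12I$. The largest eigenvalue $\mu\ge1$ does not depend on the sign of $t$, and it has the eigenvector
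\[
x_t=v_1+t\varphi',\qquad\varphi'=(I-D/\mu)^{-1}\varphi,\qquad1\le\|\varphi'\|\le2 .
\]
Thus $x_t$ satisfies the source conditions, and $\|K_tx_t-\psi_1\|\le2|t|\sigma_{n+2}+2t^2\le\delta$. The two vectors $x_t$ are at distance at least $2|t|$, so the error is at least $|t|$ for one of them.
\end{proof}

For example, if $\sigma_j\asymp j^{-a}$, the worst-case error is still at least $c\sqrt\delta$ after $n\asymp\delta^{-1/(2a)}$ products.

%-------------------------------------------------------------
\section{Weighted iteration with geometric parameters}\label{sec:geo}
%-------------------------------------------------------------
We first show that the limit in Proposition~\ref{prop:sat} is attained. For $C=K$, iterated Tikhonov approximations are linear combinations of ordinary ones, cf.\ \cite{HPR}. The proof uses a version of this fact that remains true for $C\ne K$ when the parameters are geometric.

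\begin{theorem}\label{thm:geo}
Let $r_n=r>0$, $0<\nu\le r$ and $\alpha_n=\alpha_0p^n$ with $0<p<1$. Assume that
\[
\frac\rho{1-\rho}<p^{\frac{\nu+1}{r+1}},\qquad
\tau>\tau_0:=1+\frac{2\rho B}{1-2\rho},\quad\mbox{where } B=\prod_{k\ge1}\frac{1+p^k}{1-p^k}.
\]
Then AIWT is of optimal order in $\X_\nu$, and $n_*\le c\log(2+\|x^\dagger\|_\nu/\delta)$. In particular, if $p>\rho/(1-\rho)$ and $\tau>\tau_0$, this holds for all $0<\nu\le r$.
\end{theorem}
\begin{proof}
Put $\theta=(\nu+1)/(r+1)\le1$, $\eps=\rho/(1-\rho)$, $R=\|x^\dagger\|_\nu$ and $z_n=Cx_n$. The iteration reads
\[
\alpha_n(z_{n+1}-z_n)=\Lambda(y^\delta-z_{n+1}-Ez_n).
\]
For the formal power series $Z(\xi)=\sum_{n\ge0}z_{n+1}\xi^n$ this means
\[
\alpha_0(1-p\xi)Z(p\xi)=\Lambda\Big(\frac{y^\delta}{1-\xi}-Z(\xi)-\xi EZ(\xi)\Big).
\]
The entire function $\Phi(\xi)=\prod_{k\ge1}(1-p^k\xi)=\sum_k\phi_k\xi^k$ satisfies $\Phi(\xi)=(1-p\xi)\Phi(p\xi)$. Define $\tilde z_n$ by $Z(\xi)=\Phi(\xi)\sum_{n\ge0}\tilde z_{n+1}\xi^n$, with $\tilde z_n=0$ for $n\le0$. Dividing by $\Phi(\xi)$ and comparing coefficients gives
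\begin{equation}\label{eq:tilde}
z_n=\sum_{k\ge0}\phi_k\tilde z_{n-k},\qquad\tilde z_{n+1}=F_n(b_ny^\delta-E\tilde z_n)\quad(n\ge0),
\end{equation}
where $\sum_nb_n\xi^n=1/((1-\xi)\Phi(\xi))$. By Euler's identity, $b_n=\prod_{k=1}^n(1-p^k)^{-1}$. With $b=1/\Phi(1)$ we therefore have
\[
0\le b-b_n\le cp^n,\qquad b\sum_k\phi_k=1,\qquad b\sum_k|\phi_k|=B .
\]

Let $\tilde u_n=bu_0-\tilde z_n$ for $n\in\Z$. Then $u_n=\sum_k\phi_k\tilde u_{n-k}$. Since $y=u_0+Eu_0$,
\begin{equation}\label{eq:tildeu}
\tilde u_{n+1}=b(I-F_n)u_0-F_n\big(E\tilde u_n+b_ny^\delta-by\big)\qquad(n\ge0).
\end{equation}
We use the bounds $\|(I-F_n)\Lambda^\theta\|\le\alpha_n^\theta$ and $\|\Lambda^{-\theta}F_n\|\le\alpha_n^{-\theta}$. The first gives
\[
\|\tilde u_{n+1}\|\le\eps\|\tilde u_n\|+cRp^{n\theta}+b\delta .
\]
As $\eps<p^\theta$, it follows that $\|\tilde u_n\|\le c(Rp^{n\theta}+\delta)$. The second bound and \eqref{eq:tildeu} then give $\|\Lambda^{-\theta}\tilde u_n\|\le c(R+\delta p^{-n\theta})$. Both estimates also hold for $n\le0$. Because $\Phi$ is entire, convolution with $(\phi_k)$ preserves them:
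\begin{equation}\label{eq:geo}
\|u_n\|\le c(Rp^{n\theta}+\delta),\qquad\|x^\dagger-x_n\|_\nu\le c(R+\delta p^{-n\theta}).
\end{equation}

The residual $d_n$ is linear in the data. The data $y$ contribute at most $cRp^{n\theta}$, by \eqref{eq:geo} with $\delta=0$. For the data $y^\delta-y$, \eqref{eq:tilde} gives $\|\tilde z_n\|\le b\delta/(1-\eps)$. Let $z_n^0$ be the iterate for these data with $E=0$. By \eqref{eq:tilde}, both $\|z_n-z_n^0\|$ and $\|Ez_n\|$ are at most $\eps B\delta/(1-\eps)$. Also $y^\delta-y-z_n^0=\prod_{k<n}(I-F_k)(y^\delta-y)$ has norm at most $\delta$. Altogether,
\[
\|d_n\|\le cRp^{n\theta}+\tau_0\delta .
\]
Hence $n_*$ is finite, and $n_*\ge1$ implies $\delta\le cRp^{n_*\theta}$. This proves the bound on $n_*$. By \eqref{eq:geo} it also gives $\|x^\dagger-x_{n_*}\|_\nu\le cR$, which is trivial for $n_*=0$. Finally $\|x^\dagger-x_{n_*}\|_{-1}\le(1+\rho)(\tau+1)\delta$, and \eqref{eq:interp} yields \eqref{eq:opt}.
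\end{proof}

%-------------------------------------------------------------
\section{Weighted iteration with the adaptive rule}\label{sec:ada}
%-------------------------------------------------------------
In this section $r_n=r>0$ and $t_n=1/\alpha_n$. Since $F_n=t_n\Lambda(I-F_n)$, the recursion \eqref{eq:rec} becomes
\begin{equation}\label{eq:euler}
u_{n+1}=u_n-t_n\Lambda s_n,\qquad s_n-u_{n+1}=f_n .
\end{equation}
This is an implicit Euler step for $u'=-\Lambda u$ in a perturbed direction.

\subsection{Convergence rates}

The adaptive steps need not follow any pattern, so we need an estimate that holds for all step sizes. For $0<\eta<1$ let
\[
\vartheta(\eta)=\frac{1-\sqrt{1-\eta^2}}{1+\sqrt{1-\eta^2}} .
\]
The next lemma is proved in the appendix.

\begin{lemma}\label{lem:stab}
Let $0<\eta<1$ and $0<\beta<1-\vartheta(\eta)$. Let $u_0\in R(\Lambda^{(1+\beta)/2})$, and let $t_n>0$ and $s_n\in\Y$ be such that
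\[
u_{n+1}=u_n-t_n\Lambda s_n,\qquad\|s_n-u_{n+1}\|\le\eta\|s_n\|\qquad(0\le n<m).
\]
Then $\|\Lambda^{-(1+\beta)/2}u_m\|\le c\,\|\Lambda^{-(1+\beta)/2}u_0\|$, where $c$ depends only on $\eta$ and $\beta$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $q,\tau$ be admissible and let
\[
0<\nu<\nu_0:=r-\frac{r+1}2\,\vartheta\Big(\frac\rho q\Big).
\]
If $r<1$, assume in addition that $\tau$ is sufficiently large, depending only on $\rho,q,r,\nu$. Then AIWT with the adaptive rule terminates and is of optimal order in $\X_\nu$, with a constant depending only on $\rho,q,\tau,r,\nu$. Moreover, $x^\delta\to x^\dagger$ as $\delta\to0$ for every $x^\dagger\in\X$.
\end{theorem}
\begin{proof}
Put $s=(r-1)/2$ and note that $s<\nu_0$. Fix $\mu$ with $\max\{\nu,s\}<\mu<\nu_0$, and define $\beta$ by $(1+\beta)/2=(\mu+1)/(r+1)$. Then $0<\beta<1-\vartheta(\rho/q)$. Choose $L$ so large that $\eta=(\rho+2/L)/q$ satisfies $\eta<1$ and $\beta<1-\vartheta(\eta)$. For $r<1$ the additional assumption is $\tau\ge L$.

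As in \cite{Pla}, we compare the iterates with a smoother element. Let $\tilde x$ be a finite linear combination of the $v_j$ with
\begin{equation}\label{eq:xtilde}
\|C(x^\dagger-\tilde x)\|\le\rho\delta/2,
\end{equation}
and let $u_n,f_n$ refer to $\tilde x$.

We begin with the monotonicity argument of \cite{DH}. For $n<n_*$, \eqref{eq:f} gives $\|f_n\|\le(q_n-\rho/2)\|d_n\|$. By \eqref{eq:norms} and \eqref{eq:euler},
\begin{equation}\label{eq:mono}
\begin{split}
\|\tilde x-x_n\|_s^2-\|\tilde x-x_{n+1}\|_s^2&\ge2t_n\langle s_n,u_{n+1}\rangle\\
&\ge2t_n\|s_n\|(\|s_n\|-\|f_n\|)\ge q\rho\,t_n\|d_n\|^2 .
\end{split}
\end{equation}
The steps $t_n$ are bounded away from zero, because $(1+t_n\|\Lambda\|)^{-1}\le q_n\le\bar q<1$. Hence $n_*$ is finite.

Let $m\le n_*$ be the first index with $\|d_m\|\le\max\{L,\tau\}\delta$. For $n<m$,
\[
\|f_n\|\le\rho\|d_n\|+2\delta\le\eta\|s_n\| .
\]
Lemma~\ref{lem:stab} therefore gives $\|\tilde x-x_m\|_\mu\le c\|\tilde x\|_\mu$. By \eqref{eq:f} we also have $\|\tilde x-x_n\|_{-1}\le c\delta$ for $n=m$ and for $n=n_*$. We claim that
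\begin{equation}\label{eq:oracle}
\|x^\dagger-x_{n_*}\|\le\|x^\dagger-\tilde x\|+c\,\delta\big(\|\tilde x\|_\mu/\delta\big)^{\frac1{\mu+1}} .
\end{equation}
If $\tau\ge L$, then $m=n_*$ and this follows from \eqref{eq:interp}. Otherwise $r\ge1$, so $0\le s<\mu$. Then \eqref{eq:mono} and \eqref{eq:interp} give
\[
\|\tilde x-x_{n_*}\|_s\le\|\tilde x-x_m\|_s\le c\,\delta\big(\|\tilde x\|_\mu/\delta\big)^{\frac{s+1}{\mu+1}},
\]
and interpolation between the indices $-1$ and $s$ proves \eqref{eq:oracle}.

Now take $\tilde x=\sum_{\sigma_j\ge a}\langle x^\dagger,v_j\rangle v_j$. If $x^\dagger=0$, then $n_*=0$ and there is nothing to prove. If $0<R=\|x^\dagger\|_\nu<\infty$, define $a$ by $Ra^{\nu+1}=\rho\delta/2$. Then \eqref{eq:xtilde} holds and
\[
\|x^\dagger-\tilde x\|\le Ra^\nu,\qquad\|\tilde x\|_\mu\le Ra^{\nu-\mu}\le\delta a^{-\mu-1}.
\]
So \eqref{eq:oracle} bounds the error by $Ra^\nu+c\delta/a$, which is \eqref{eq:opt}.

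For arbitrary $x^\dagger$, take $a=M\delta$ with $M$ fixed. Then $\|x^\dagger-\tilde x\|\to0$ as $\delta\to0$, and $\|C(x^\dagger-\tilde x)\|\le M\delta\|x^\dagger-\tilde x\|$, so \eqref{eq:xtilde} holds for small $\delta$. Since $\|\tilde x\|_\mu\le a^{-\mu}\|x^\dagger\|$, the upper limit of the error is at most $c(M^{-\mu}\|x^\dagger\|)^{1/(\mu+1)}$. Let $M\to\infty$.
\end{proof}

\subsection{Loss of optimal order below the saturation level}

Theorem~\ref{thm:main} leaves a gap between $\nu_0$ and $r$. We show that some gap is unavoidable. The reason is that the adaptive rule has self-similar orbits along which $\|\Lambda^{-1}u_n\|$ grows geometrically, however small $\|E\|$ is. They are constructed in the appendix.

\begin{lemma}\label{lem:orbit}
Let $0<q<1$ and $\eps>0$. There exist a Hilbert space $\HH=\HH_1\oplus\HH_0$, an operator $E:\HH_1\to\HH$ with $\|E\|\le\eps$, and an unbounded self-adjoint operator $\Lambda$ that vanishes on $\HH_0$ and is diagonal with positive entries in a countable orthonormal basis of $\HH_1$, together with numbers $t_n>0$ and nonzero vectors $u_n\in\HH_1$, $n\ge0$, such that:
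\begin{itemize}
\item[(i)] with $d_n=u_n+Eu_n$ and $s_n=(I+t_n\Lambda)^{-1}d_n$, we have $u_{n+1}=s_n-Eu_n$ and $\|s_n\|=q\|d_n\|$;
\item[(ii)] $u_0\in R(\Lambda)$;
\item[(iii)] $u_{n+2}=(\zeta p)^2Wu_n$, where $0<p<1<\zeta<1/p$ and $W$ is a unitary operator on $\HH_1$ with $\Lambda W=p^2W\Lambda$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:fail}
For all $r>0$, $0<\rho<1/2$ and admissible $q,\tau$, there are $\nu_1<r$ and compact operators $K,C$ satisfying \eqref{eq:A} such that AIWT with the adaptive rule is not of optimal order in $\X_\nu$ for any positive $\nu\in(\nu_1,r]$.
\end{theorem}
\begin{proof}
Choose $L\ge\tau$ with $2\rho+(1+\rho)/L\le q$. Then choose $0<\eps<1-\bar q$ so small that
\begin{equation}\label{eq:eps}
\frac\eps{1-\eps}\le\rho,\qquad2\eps+\frac{3L\eps}{(1-\eps)(1-\bar q-\eps)}\le\frac\rho2,
\end{equation}
and take the objects of Lemma~\ref{lem:orbit}. As in \eqref{eq:d}, the norms $\|d_k\|$ decrease. Fix an even $n$ and put $\delta=\|d_n\|/(2L)$. By (iii), $\delta\ge c(\zeta p)^n$. Here and below, constants do not depend on $n$.

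Let $P_J$ be the projector onto the first $J$ basis vectors of $\HH_1$. On its range consider the operators $C=\Lambda^{1/(r+1)}$ and $K=(I+E)C$, with values in $\HH$. They satisfy \eqref{eq:A}. Define $x^\dagger$ by $Cx^\dagger=P_Ju_0$ and let $y^\delta=y$. By (ii), $\|x^\dagger\|_\nu\le c$ for $0<\nu\le r$, uniformly in $J$. We mark the quantities generated by AIWT for this problem with a hat.

As $J\to\infty$, we have $\hat u_k\to u_k$ for $k\le n$. This follows by induction. If $\hat d_k\to d_k$, then $\|\hat d_k\|>L\delta$ for large $J$, so the iteration continues and $\hat q_k=q$. The decreasing functions $t\mapsto\|(I+t\Lambda P_J)^{-1}\hat d_k\|$ converge pointwise to the strictly decreasing function $t\mapsto\|(I+t\Lambda)^{-1}d_k\|$. Hence $\hat t_k\to t_k$ and $\hat u_{k+1}\to u_{k+1}$. We can therefore fix $J$ such that
\[
n_*>n,\qquad\|\hat u_n-u_n\|\le\eps\delta,\qquad\|\hat d_n\|\le3L\delta .
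\]

For $k<n_*$ we have $\hat f_k=E\hat u_k$, and so
\[
\|\hat f_k\|\le\frac\eps{1-\eps}\|\hat d_k\|,\qquad\|\hat d_{k+1}\|\le(\bar q+\eps)\|\hat d_k\| .
\]
The first identity in \eqref{eq:rec} gives $\|\hat u_{n_*}\|\ge(q-\rho)\|\hat d_{n_*-1}\|\ge\rho\delta$. Let $P$ be the spectral projector of $\Lambda$ for $(Mp^n,\infty)$. By (iii), $M$ can be chosen independently of $n$ so that $\|Pu_n\|\le\eps\delta$. The second identity in \eqref{eq:rec} and \eqref{eq:eps} give
\[
\|P\hat u_{n_*}\|\le2\eps\delta+\sum_{n\le k<n_*}\|\hat f_k\|\le\rho\delta/2 .
\]
Thus $\|(I-P)\hat u_{n_*}\|\ge\rho\delta/2$, and consequently
\[
\|x^\dagger-x_{n_*}\|\ge\tfrac12\rho\delta\,(Mp^n)^{-\frac1{r+1}} .
\]
Define $\nu_1<r$ by $\zeta p=p^{(\nu_1+1)/(r+1)}$. For positive $\nu\in(\nu_1,r]$ we get
\begin{equation}\label{eq:ratio}
\frac{\|x^\dagger-x_{n_*}\|}{\|x^\dagger\|_\nu^{1/(\nu+1)}\,\delta^{\nu/(\nu+1)}}\ge c\,p^{-\frac{n(\nu-\nu_1)}{(r+1)(\nu+1)}}\longrightarrow\infty\qquad(n\to\infty).
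\end{equation}

The quotient in \eqref{eq:ratio} is unchanged when $K,C,y,\delta$ are multiplied by a common positive factor. It is also unchanged when $x^\dagger,y,\delta$ are. Rescale the $n$th problem so that $\|C\|\le1/n$, and form the orthogonal direct sums over $n=2,4,\dots$. This gives one pair of compact operators satisfying \eqref{eq:A}. For data in one summand the iteration stays in that summand. So \eqref{eq:opt} fails, even with $\|x^\dagger\|_\nu=1$ and $\delta\to0$.
\end{proof}

Since $\rho/q<1/2$ and $\vartheta(1/2)=7-4\sqrt3$, the case $r=1$ of the last two theorems reads as follows.

\begin{corollary}
For all admissible parameters, the method of Donatelli and Hanke is of optimal order under the source condition $x^\dagger\in R((K^*K)^{\nu/2})$ whenever
\[
0<\nu<\frac{2\sqrt{q^2-\rho^2}}{q+\sqrt{q^2-\rho^2}},
\]
and in particular for $0<\nu\le4\sqrt3-6$. For suitable $K,C$ satisfying \eqref{eq:A}, it is not of optimal order for any $\nu$ in some interval $(\nu_1,1]$ with $\nu_1<1$.
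\end{corollary}

%-------------------------------------------------------------
\section{Fractional iteration and nonstationary exponents}\label{sec:frac}
%-------------------------------------------------------------
For AIFT, and for varying $r_n$, the steps no longer have the form \eqref{eq:euler} with a single operator $\Lambda$. A perturbation argument still applies when $\rho$ is small. The exponents are allowed to be unbounded, as in \cite{BBDS}.

\begin{theorem}\label{thm:frac}
Let $0<\nu<r$ and $0<q<1$. There is $\eta>0$, depending only on $\nu,r,q$, with the following property. If $q,\tau$ are admissible and $\rho+(1+\rho)/\tau\le\eta$, then AIFT with $2\gamma_n-1\ge r$ and AIWT with $r_n\ge r$, both with the adaptive rule, are of optimal order in $\X_\nu$.
\end{theorem}
\begin{proof}
Put $a_n=\alpha_n^{1/(r_n+1)}$ for AIWT and $a_n=(\gamma_n\alpha_n)^{1/2}$ for AIFT. Then
\begin{equation}\label{eq:filter}
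F_n(\sigma)\le c_r(\sigma/a_n)^{r+1},\qquad1-F_n(\sigma)\le a_n/\sigma ,
\end{equation}
with $c_r$ depending only on $r$. For AIWT this is immediate. For AIFT, write $x=\sigma/a_n$. The filter $(1+1/(\gamma x^2))^{-\gamma}$ decreases in $\gamma$, so it lies between $e^{-1/x^2}$ and its value at $\gamma=(r+1)/2$.

Let $q'=(1+q)/2$. If $\eta\le q/4$ is small enough, Lemma~\ref{lem:basic} gives for $n<n_*$
\[
q_n=q,\qquad\|f_n\|\le\eta\|d_n\|,\qquad\|d_{n+1}\|\le q'\|d_n\| .
\]
In particular $n_*$ is finite. We may assume $R=\|x^\dagger\|_\nu>0$. Set
\[
L=\frac8q,\qquad M=L^{\nu+2},\qquad b_n=\Big(\frac{\|d_n\|}{MR}\Big)^{\frac1{\nu+1}},\qquad\Sigma=\sum_{k\ge0}(q')^{k\frac{r-\nu}{\nu+1}},
\]
and require also that $c_r\eta L^{r+1}\Sigma\le q/8$.

We claim that $a_n\ge b_n$ for $n<n_*$. Suppose that $n$ is the first index with $a_n<b_n$, and let $P$ be the projector onto the span of the $\psi_j$ with $\sigma_j\le Lb_n$. By \eqref{eq:filter},
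\[
q\|d_n\|=\|(I-F_n)(u_n+f_n)\|\le\|Pu_n\|+\frac{\|u_n\|}L+\|f_n\|\le\|Pu_n\|+\frac q2\|d_n\| .
\]
On the other hand, \eqref{eq:rec} and \eqref{eq:filter} give
\begin{align*}
\|Pu_n\|&\le R(Lb_n)^{\nu+1}+c_r\eta\sum_{k<n}\Big(\frac{Lb_n}{b_k}\Big)^{r+1}\|d_k\|\\
&\le\Big(\frac1L+c_r\eta L^{r+1}\Sigma\Big)\|d_n\|\le\frac q4\|d_n\| .
\end{align*}
This contradiction proves the claim.

Now let $a=(\delta/R)^{1/(\nu+1)}$. The part of $x^\dagger-x_{n_*}$ belonging to $\sigma_j>a$ has norm at most $\|u_{n_*}\|/a\le c\delta/a$. By \eqref{eq:rec}, \eqref{eq:filter} and the claim, the remaining part has norm at most
\[
Ra^\nu+c_r\eta\,a^r\sum_{k<n_*}\frac{\|d_k\|}{b_k^{r+1}}=Ra^\nu+c_r\eta MR\,a^r\sum_{k<n_*}b_k^{\nu-r}\le cRa^\nu .
\]
The last step holds because the $b_k$ decrease at least geometrically and $b_k\ge ca$ for $k<n_*$. This proves \eqref{eq:opt}.
\end{proof}

Together with Proposition~\ref{prop:sat}, this identifies $2\gamma-1$ as the saturation level of AIFT with constant exponent $\gamma>1/2$, in the limit of small $\rho>0$ and large $\tau$.

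%-------------------------------------------------------------
\section*{Appendix A}
%-------------------------------------------------------------
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Lemma \ref{lem:stab}}

\begin{proof}
Let $H=R(\Lambda^{(1+\beta)/2})$, with the norm $|u|=\|\Lambda^{-(1+\beta)/2}u\|$, and let $k=\sqrt{1-\eta^2}$. The assumption on $\beta$ is equivalent to $0<\beta<k(2-\beta)$. Let $\mathcal S$ be the set of bounded operators $S$ on $\Y$ with $\|Sv-v\|\le\eta\|Sv\|$ for all $v$. It contains $I$. Since $\beta<1$, $\Lambda S$ is bounded on $H$ for every $S\in\mathcal S$.

\medskip\noindent\emph{Step 1: a scalar inequality.}
Let $g$ be piecewise $C^1$ and continuous on $[0,\infty)$, with $g(0)=0$ and with $g,g'$ decaying exponentially. For every $b>0$,
\begin{equation}\label{eq:ckn}
(2-\beta)\int_0^\infty t^{\beta-1}g^2\,dt\le\int_0^\infty t^\beta\big(b^{-1}g'^2+bg^2\big)\,dt .
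\end{equation}
Indeed, $\varphi(t)=(1-\beta)/t-b$ satisfies $(t^\beta\varphi)'+t^\beta\varphi^2=b^2t^\beta-b(2-\beta)t^{\beta-1}$. Expand $\int t^\beta(g'-\varphi g)^2\,dt\ge0$ and integrate the mixed term by parts. The boundary terms vanish, and \eqref{eq:ckn} follows.

\medskip\noindent\emph{Step 2: continuous time.}
We show that, for all $S_n\in\mathcal S$, $T_n\ge0$ and $u_0\in H$,
\begin{equation}\label{eq:cont}
\big|e^{-T_{m-1}\Lambda S_{m-1}}\cdots e^{-T_0\Lambda S_0}u_0\big|\le c\,|u_0|,
\end{equation}
with $c$ depending only on $\eta$ and $\beta$. Let $S(t)$ equal $S_0,\dots,S_{m-1}$ on consecutive intervals of lengths $T_0,\dots,T_{m-1}$, and let $S(t)=I$ for $t>T=\sum_nT_n$. Let $u'=-\Lambda s$ with $s(t)=S(t)u(t)$ and $u(0)=u_0$. The left-hand side of \eqref{eq:cont} is $|u(T)|$.

By the spectral theorem, there are $c_1,c_2>0$, depending only on $\beta$, such that for $v\in H$
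\begin{equation}\label{eq:gamma}
\int_0^\infty t^\beta\|e^{-t\Lambda}v\|^2dt=c_1|v|^2,\qquad
\int_0^\infty t^{\beta-1}\|\Lambda^{-1/2}e^{-t\Lambda}v\|^2dt=c_2|v|^2 .
\end{equation}
Define
\[
J^2=\int_0^\infty t^\beta\big(k^2\|s\|^2+\|u\|^2\big)\,dt .
\]
Since $u(T+t)=e^{-t\Lambda}u(T)$, \eqref{eq:gamma} shows that $J$ is finite and that $J^2\ge c_1|u(T)|^2$. The inequality $\|s-u\|\le\eta\|s\|$ says that
\[
k^2\|s\|^2+\|u\|^2\le2\langle s,u\rangle=-\frac d{dt}\|\Lambda^{-1/2}u\|^2 .
\]
Integration by parts gives
\begin{equation}\label{eq:J1}
J^2\le\beta\int_0^\infty t^{\beta-1}\|\Lambda^{-1/2}u\|^2\,dt .
\end{equation}

Let $\bar u(t)=e^{-t\Lambda}u_0$ and $\lambda_j=\sigma_j^{r+1}$. Apply \eqref{eq:ckn} with $b=\lambda_j/k$ to $g=\lambda_j^{-1/2}\langle u-\bar u,\psi_j\rangle$, for which $g'=-\lambda_j^{1/2}\langle s-\bar u,\psi_j\rangle$. Summing over $j$ and using \eqref{eq:gamma}, we find
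\begin{align*}
k(2-\beta)\int_0^\infty t^{\beta-1}\|\Lambda^{-1/2}(u-\bar u)\|^2dt
&\le\int_0^\infty t^\beta\big(k^2\|s-\bar u\|^2+\|u-\bar u\|^2\big)dt\\
&\le(J+c|u_0|)^2 .
\end{align*}
Combined with \eqref{eq:J1}, \eqref{eq:gamma} and the triangle inequality, this gives
\[
J\le\Big(\frac\beta{k(2-\beta)}\Big)^{1/2}J+c|u_0| .
\]
The factor in front of $J$ is less than one. Hence $J\le c|u_0|$, and \eqref{eq:cont} follows.

\medskip\noindent\emph{Step 3: discrete steps are averages.}
Let $N_nv=\langle v,s_n\rangle(s_n-u_{n+1})/\|s_n\|^2$, with $N_n=0$ if $s_n=0$. Then $\|N_n\|\le\eta$, so $S_n=(I-N_n)^{-1}$ belongs to $\mathcal S$, and $S_nu_{n+1}=s_n$. By \eqref{eq:cont}, the semigroup $e^{-t\Lambda S_n}$ is bounded on $H$. Therefore
\[
u_{n+1}=(I+t_n\Lambda S_n)^{-1}u_n=\int_0^\infty e^{-t}\,e^{-t\,t_n\Lambda S_n}u_n\,dt .
\]
Thus $u_m$ is an average, with respect to a probability measure, of the vectors estimated in \eqref{eq:cont}. Hence $|u_m|\le c|u_0|$.
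\end{proof}

\noindent\textbf{Lemma \ref{lem:orbit}}

\begin{proof}
We use two families of modes. The first drives the second through a truncated Hilbert transform, and the second drives the first through a long shift. If the steps deviate periodically from a geometric sequence, the gain of this loop grows like the logarithm of the truncation length. A third component, on which $\Lambda=0$, serves to enforce $\|s_n\|=q\|d_n\|$.

\medskip\noindent\emph{Step 1: scalar kernels.}
For $0<p<1$, $|\chi|\le1$ and $j,n\in\Z$ let
\[
\lambda_j=p^{j+1/2},\qquad t_n=p^{-n}e^{(-1)^n\chi/2},\qquad\kappa_n=t_n/t_{n-1}=p^{-1}e^{(-1)^n\chi}.
\]
For $-\infty\le k\le n$ put $\Pi^j_{k,n}=\prod_{k\le i<n}(1+t_i\lambda_j)^{-1}$. Define
\begin{equation}\label{eq:G}
G^j_{n,k}=t_n\lambda_j\Pi^j_{k,n}=\kappa_n\big(\Pi^j_{k,n-1}-\Pi^j_{k,n}\big)\quad(k<n),\qquad g^j_n=G^j_{n,-\infty},
\end{equation}
and $G^j_{n,k}=0$ for $k\ge n$. These numbers do not change when $2$ is added to all indices. For $k<n$ we have $G^j_{n,k}\le\min\{t_n\lambda_j,\kappa_n\}$. For $k\le n-2$, the last two factors of the product give $G^j_{n,k}\le c/(t_n\lambda_j)$. Also $1-\Pi^j_{-\infty,k}\le ct_k\lambda_j$. Consequently
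\begin{equation}\label{eq:Gest}
0\le G^j_{n,k}\le c\,p^{|n-\max\{j,k\}|},\qquad|G^j_{n,k}-g^j_n|\le c\,p^{n-k}\qquad(k<n),
\end{equation}
with $c$ uniform in $\chi$ and locally uniform in $p$.

Let $A=\sum_ng^0_n$ and $\Psi_k=\sum_nG^0_{n,k}$. By \eqref{eq:Gest}, $\Psi_k$ is bounded and tends to $A$ as $k\to-\infty$. By \eqref{eq:G}, $\Psi_k-\kappa_{k+1}\to0$ as $k\to+\infty$. Since $\kappa_k\kappa_{k+1}=p^{-2}$, \eqref{eq:G} also gives $\sum_k\kappa_{k+1}g^0_k=p^{-2}$. Hence, along even $i$,
\begin{equation}\label{eq:Gamma}
\Gamma_i:=\sum_k\Psi_{k+i}\,g^0_k\longrightarrow
\begin{cases}A^2,&i\to-\infty,\\ p^{-2},&i\to+\infty .\end{cases}
\end{equation}

\medskip\noindent\emph{Step 2: the two limits differ.}
For $\chi=0$ we have $g^j_n=\omega_{j-n}$, where $\omega_j=\lambda_j\prod_{k>j}(1+\lambda_k)^{-1}$. The series $\Omega(z)=\sum_j\omega_jz^j$ converges for $0<|z|<1/p$. From $\omega_j=p(1+\lambda_j)\omega_{j-1}$ we get
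\[
(1-pz)\Omega(z)=p^{5/2}z\,\Omega(pz).
\]
So $\Theta(z)=\Omega(z)\prod_{k\ge1}(1-p^kz)$ satisfies $\Theta(z)=p^{5/2}z\,\Theta(pz)$. Comparing Laurent coefficients shows that $\Theta$ is a nonzero multiple of $\sum_jp^{j^2/2}(p^2z)^j$. By Jacobi's triple product identity, its zeros are $-p^{k+1/2}$, $k\in\Z$. Thus $\Omega$ has no zero on the unit circle. This has two consequences.

First, convolution with $\omega$ is an invertible operator $T$ on $\ell^2(\Z)$. It depends continuously on $p$, so we can fix $p<q$ so close to $q$ that
\begin{equation}\label{eq:D}
D:=\frac{q^2-p^2}{1-q^2}\,\|\omega\|^2\qquad\mbox{satisfies}\qquad2D\,\|T^{-1}\|^2\le\eps^2/4 .
\end{equation}
Second, $\sum_ng^0_n/\kappa_n=1$ by \eqref{eq:G}, and so
\[
A-p^{-1}=\sum_n\big(1-e^{-(-1)^n\chi}\big)g^0_n=\chi\,\big(\Omega(-1)+o(1)\big)\qquad(\chi\to0).
\]
Hence $A^2\ne p^{-2}$ for all small $\chi\ne0$. Only such $\chi$ are considered from now on.

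\medskip\noindent\emph{Step 3: a growing orbit.}
Let $\HH_1=\ell^2(2\Z)\oplus\ell^2(\Z)$ and $\HH_0=\ell^2(\Z)$. In both summands of $\HH_1$, let $\Lambda$ multiply the $j$th coordinate by $\lambda_j$, and let $W$ move the $j$th coordinate to position $j+2$. Put $h_l=\eps/(4l)$ for $0<|l|\le m$ and $h_l=0$ otherwise. Convolution with $h$ has norm at most $\eps$, because the partial sums of $\sum_{l\ge1}\sin(l\xi)/l$ are bounded by $2$.

Below, $i$ always runs over the even integers. For an even $N>0$ define $E(a,b)=(E_1(a,b),Vb)\in\HH_1\oplus\HH_0$, where
\[
E_1(a,b)=-\Big(\big(\eps'b_{i-N}\big)_i,\ \big(\textstyle\sum_ih_{j-i}a_i\big)_j\Big).
\]
The number $\eps'$ and the operator $V$ are still to be chosen. If $|\eps'|\le\eps/2$ and $\|V\|\le\eps/2$, then $\|E\|\le\eps$.

Write $U_n=t_nu_n=(a_n,b_n)$. The recursion in (i) is
\[
u_{n+1}=(I+t_n\Lambda)^{-1}u_n-t_n\Lambda(I+t_n\Lambda)^{-1}E_1u_n .
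\]
It holds for all $n\in\Z$ if
\begin{equation}\label{eq:loop}
a_{n,i}=\eps'\sum_kG^i_{n,k}\,b_{k,i-N},\qquad b_{n,j}=\sum_ih_{j-i}\sum_kG^j_{n,k}\,a_{k,i}.
\end{equation}
Let $\zeta=2^{1/N}$, with $N$ so large that $\zeta\sqrt p<1$. We look for a solution of the form $a_{n,i}=\zeta^i\mathsf a_{n-i}$, with $\mathsf a$ in the Banach space $\mathcal A$ of sequences with norm $\sum_kp^{-|k|/2}|\mathsf a_k|$. The second equation in \eqref{eq:loop} then defines $b$, and $b_{n+2,j+2}=\zeta^2b_{n,j}$. The first equation reduces to
\[
\mathsf a=\frac{\eps'}2\,\mathcal G_N\mathcal B_\zeta\mathsf a,\qquad\mbox{where}\quad
\mathcal B_\zeta\mathsf a=(b_{k,0})_k,\quad(\mathcal G_N\mathsf b)_n=\sum_kG^0_{n,k-N}\mathsf b_k .
\]

By \eqref{eq:Gest}, the sequence $(G^0_{n,k})_n$ has norm at most $cp^{-\max\{k,0\}/2}$ in $\mathcal A$, and it tends to $g^0$ in $\mathcal A$ as $k\to-\infty$. Hence $\mathcal B_\zeta$ is bounded on $\mathcal A$ and tends to $\mathcal B_1$ in norm as $N\to\infty$. Treating $k\le N/2$ and $k>N/2$ separately, we also get
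\[
\sup_k\,p^{|k|/2}\,\big\|(G^0_{n,k-N})_n-g^0\big\|_{\mathcal A}\longrightarrow0 .
\]
So $\mathcal G_N\mathcal B_\zeta$ converges in norm to the rank one operator $\mathsf a\mapsto g^0\sum_k(\mathcal B_1\mathsf a)_k$. By \eqref{eq:Gamma}, this operator has the eigenvector $g^0$ with eigenvalue
\[
\ell_m=\sum_ih_{-i}\Gamma_i=\frac\eps8\big(A^2-p^{-2}+o(1)\big)\log m\qquad(m\to\infty).
\]
For large $m$ this eigenvalue is nonzero, hence isolated and algebraically simple. For large $N$, the real operator $\mathcal G_N\mathcal B_\zeta$ therefore has a real eigenvalue $\ell_{m,N}\to\ell_m$, with a real eigenvector $\mathsf a\to g^0$. Taking $\eps'=2/\ell_{m,N}$ solves \eqref{eq:loop}. Note that $\eps'\to0$ if first $N\to\infty$ and then $m\to\infty$.

The entries of this solution satisfy $|a_{n,j}|,|b_{n,j}|\le c\,\zeta^jp^{|n-j|/2}$, with $c$ depending on the parameters. So $u_n\in\HH_1$, and (iii) holds. For $j\ge0$, \eqref{eq:loop} and $G^j_{0,k}\le t_0\lambda_j$ show that the $j$th entries of $\Lambda^{-1}u_0$ are $O((\zeta\sqrt p)^j)$. For $j<0$ we have $\lambda_j>1$. This proves (ii).

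\medskip\noindent\emph{Step 4: the shape of the orbit.}
Let $n\in\{0,1,2\}$. As $N\to\infty$, the sequences $\mathsf a$, $(b_{k,0})_k$ and $(b_{k,1})_k$ converge in $\mathcal A$. By self-similarity, $U_n$ converges in $\HH_1$ to the vector $(\bar a_n,\bar b_n)$ with
\[
\bar a_{n,i}=g^i_n,\qquad\bar b_{n,j}=\sum_ih_{j-i}\sum_{k<n}G^j_{n,k}\,g^i_k .
\]
The norm of $\bar a_n$ does not depend on $m$. Uniformly in $j$ and $m$,
\[
\sum_{k<n}G^j_{n,k}\,g^i_k=A\,g^j_n\,\mathbf 1_{i<0}+O(p^{|i|/2}),\qquad
\sum_{i<0}h_{j-i}=\frac\eps8\log m+O(1+|j|).
\]
The first formula follows from \eqref{eq:Gest}. The second is clear for $j=0,1$, and changing $j$ by $2$ changes the sum by at most one term. Now $\|h\|_{\ell^2}\le\eps$ and $g^j_n\le cp^{|j|}$. With $g_n=(g^j_n)_j$ and $M=\frac18\eps A\log m$, Young's inequality gives
\[
\|\bar b_n-Mg_n\|\le c\qquad\mbox{uniformly in }m .
\]
Hence, letting first $N\to\infty$, then $m\to\infty$, and finally $\chi\to0$,
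\begin{equation}\label{eq:shape}
U_n/M\to(0,Te_n),\qquad E_1U_n/M\to0,
\end{equation}
where $e_n$ is the $n$th unit vector of $\ell^2(\Z)$.

\medskip\noindent\emph{Step 5: the parameter rule.}
The vectors $d_n$ and $s_n$ have the same component $Vb_n/t_n$ in $\HH_0$. So $\|s_n\|=q\|d_n\|$ is equivalent to
\begin{equation}\label{eq:steer}
(1-q^2)\|Vb_n\|^2=q^2\|U_n+E_1U_n\|^2-\|\kappa_{n+1}^{-1}U_{n+1}+E_1U_n\|^2 .
\end{equation}
Let $(Vb)_j=\sqrt{D_0}\,(T^{-1}b)_j$ for even $j$, and $(Vb)_j=\sqrt{D_1}\,(T^{-1}b)_j$ for odd $j$. Both $V$ and $E_1$ commute with the shift by two places, so it suffices to satisfy \eqref{eq:steer} for $n=0,1$.

These are two linear equations for $D_0,D_1$. Divide them by $(1-q^2)M^2$. In the limit \eqref{eq:shape}, their matrix tends to the identity and both right-hand sides tend to $D>0$. Choose $\chi\ne0$ small, then $m$ large, and then $N$ large. Then $u_n\ne0$, $|\eps'|\le\eps/2$, and the system has a solution with $0<D_0,D_1<2D$. By \eqref{eq:D}, $\|V\|\le\eps/2$. This proves (i) and the bound $\|E\|\le\eps$.
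\end{proof}

\end{document}
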